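# Minimax Tests for Multimodality Measured by Excess Mass

Claude

*Autonomous unpublished manuscript*

We determine how small an excess mass difference can be detected. For a density on the line, let $\Delta_M$ be the largest gain in excess mass obtained by allowing $M$ intervals instead of $m$. For fixed $m$ and fixed error probabilities, the minimax rate for testing the hypothesis of at most $m$ modes against $\Delta_M\ge\epsilon$ is $\min(1,M^{1/4}/\sqrt n)$. No smoothness, boundedness, or tail condition is needed. Not knowing $M$ costs a factor $(\log\log M)^{1/4}$. For $m=1$, the excess difference test needs a difference of order $\min(1,\sqrt{M/n})$ when used with a fixed critical value and at most a small multiple of $n$ intervals. If distance from unimodality is measured in total variation, every test needs this larger order against $M$-modal densities, up to logarithms.

KEY WORDS: Adaptation; Bump hunting; Separation rate.

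## 1. INTRODUCTION

We study how much evidence against unimodality can be collected from many modes, each too weak to be seen by itself. Müller and Sawitzki (1991) measure multimodality by the excess mass gained when $M$ intervals are allowed in place of one, and they use the empirical gain as a test statistic. Their chondrite example suggests that a larger $M$ can improve the power. We ask for the smallest gain that any test can detect, as a function of $M$ and the sample size $n$.

The empirical gain estimates the true one with an error of order $\sqrt{M/n}$, so gains of that order are detectable. We show that the correct order is $M^{1/4}/\sqrt n$. A fixed amount of excess mass spread over $M$ modes can therefore be detected from about $\sqrt M$ observations, even though most of the modes then contain no observation.

Our test rests on replication. Draw histograms of two independent parts of the sample and mark where they cross a given level. Crossings caused by noise agree in direction as often as they disagree, whereas real crossings tend to agree. A unimodal density crosses each level only twice, so it can produce only a bounded expected surplus of agreements, however steep or heavy-tailed it is.

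Work on excess mass tests has concentrated on calibration. Cheng and Hall (1998) treat the case of one mode against two, which is equivalent to the dip test of Hartigan and Hartigan (1985). Ameijeiras-Alonso, Crujeiras, and Rodríguez-Casal (2019) treat any fixed number of modes. Dümbgen and Walther (2008) give optimal multiscale methods for individual increases and decreases of a density. On $N$ ordered points, unimodality can be tested in total variation from about $\sqrt N$ observations (Batu, Kumar, and Rubinfeld 2004; Acharya, Daskalakis, and Kamath 2015), but such bounds depend on the size of the domain. Daskalakis, Diakonikolas, and Servedio (2014) remove this dependence for testing monotonicity against $M$-modal alternatives, with a sample size linear in $M$.

The closest result is that of Diakonikolas, Kane, and Nikishkin (2015a). They obtain the rate $M^{1/4}/\sqrt n$ for testing one completely specified distribution, with distance measured over unions of $M$ intervals. Our hypothesis is infinite-dimensional, and the level, location, and scale of the modes are unknown. Composite hypotheses can be polynomially harder. This happens in the corresponding two-sample problem (Diakonikolas et al. 2015b) and in tests of monotonicity in $L_p$ norms (Juditsky and Nemirovski 2002). Our main result says that it does not happen here. We know of no earlier bound better than $\sqrt{M/n}$ for this problem.

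Section 2 fixes notation and Section 3 describes the test. Section 4 gives the detection rates. Section 5 compares them with those of the excess difference test and of total variation. Proofs are in the Appendix.

## 2. EXCESS MASS DIFFERENCES AND THEIR INCREMENTS

We observe $n$ independent variables from a distribution $F$ on the line with Lebesgue density $f$. Their empirical distribution is $F_n$. For $\lambda>0$ put $H_\lambda=F-\lambda\cdot\mathrm{Leb}$ and
$$
\mathbf E_k(\lambda)=\sup\sum_{i=1}^kH_\lambda(I_i),
$$
where the supremum is over disjoint bounded intervals, possibly empty.

Throughout, $m\ge1$ and $0<\alpha<1/3$ are fixed. The hypothesis $\mathcal U_m$ consists of the distributions with at most $m$ modes. This means that there are *turning points* $z_1\le\dots\le z_{2m-1}$ such that a version of $f$, with values in $[0,\infty]$, is nondecreasing on $(-\infty,z_1]$, nonincreasing on $[z_1,z_2]$, and so on alternately. Tests may be randomized. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every $F\in\mathcal U_m$.

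For $M>m$ define
$$
d_k(\lambda)=\mathbf E_k(\lambda)-\mathbf E_{k-1}(\lambda),\qquad
\Delta_M=\sup_{\lambda>0}\,\bigl(\mathbf E_M(\lambda)-\mathbf E_m(\lambda)\bigr)=\sup_{\lambda>0}\sum_{k=m+1}^Md_k(\lambda). \tag{1}
$$
On $\mathcal U_m$ we have $\Delta_M=0$.

*Example.* Let $\psi_{R,i}$ equal $+1$ on the left half and $-1$ on the right half of $[(i-1)/R,i/R)$, and $0$ elsewhere. For $0<\tau\le1$ and signs $\varepsilon_i$, consider the density
$$
f=1+\tau\sum_{i=1}^R\varepsilon_i\psi_{R,i}\quad\text{on }[0,1]. \tag{2}
$$
Here $\mathbf E_R(1)=\tau/2$ and $\mathbf E_m(1)\le m\tau/R$. Thus $\Delta_R\ge\tau/4$ when $R\ge4m$, although no single interval carries excess mass above $\tau/R$ at this level. If all signs are positive, then $\mathbf E_m(1)\le m\tau/(2R)$, and $\Delta_R\ge\tau/(2m+2)$ for every $R>m$.

## 3. A TEST BASED ON REPLICATION

The test has three parts. The first looks for modes that are individually significant. The other two pool weak modes, one in well-filled histogram cells and the other in nearly empty ones.

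*The Band.* Call $p\in(0,1]$ admissible if $np\ge\log(e/p)$. A distribution $G$ *fits* the data if
$$
|F_n(I)\wedge p-G(I)\wedge p|\le b_1\sqrt{p\log(e/p)/n} \tag{3}
$$
for all intervals $I$ and all admissible $p$. We reject if no member of $\mathcal U_m$ fits. This use of a confidence region follows Donoho (1988), with a dependence on scale like that of Dümbgen and Walther (2008).

For the other two parts, put $s=n/4$ and draw two independent Poisson numbers with mean $s$. If their sum exceeds $n$, only the band is used. Otherwise take two disjoint subsamples of these sizes.

A *cell* is a dyadic interval $[i2^r,(i+1)2^r)$ with $i,r\in\mathbb Z$. For $K\in\{2,4,8,\dots\}$, a *block partition* is the partition of the line into dyadic intervals of length $K2^r$, or its translate by half that length. Each block consists of $K$ cells of length $2^r$. Two adjacent cells lie in a common block of at least one of these two partitions.

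*Crossing Sums.* Take $K=2$ and a threshold $t\in\{1,4,9,16,\dots\}$. In a given block, let $\xi_1$ and $\xi_2$ indicate whether the left and right cells contain at least $t$ points of the first subsample. Define $\xi_1',\xi_2'$ from the second subsample. The block receives the score
$$
Y=(\xi_1-\xi_2)(\xi_1'-\xi_2').
$$
Let $S$ be the sum of the scores over the partition. We attach to it the numbers $v=N=s/t$.

*Collision Sums.* Take any $K$. If a block contains points of both subsamples, choose one point of each at random and set
$$
Y=1\{\text{the two points lie in the same cell}\}-1/K.
$$
Otherwise set $Y=0$. Again $S$ is the sum over the partition, and now $v=s/K$ and $N=sK$. Collision counts are a standard tool for testing uniformity (Goldreich and Ron 2000), and Batu et al. (2004) apply them within intervals.

In both cases $v$ is a variance bound and $N$ measures the resolution. Choose $M_0\ge1$ and put
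$$
\gamma(x)=\log\bigl(e+\min\{|\log x|,\,|\log(x/M_0)|\}\bigr).
$$
The *replication test* rejects if the band rejects, or if some crossing or collision sum satisfies
$$
S>b_2\bigl(\sqrt{v\gamma(N)}+\gamma(N)\bigr). \tag{4}
$$
The parameter $M_0$ is a number of modes to which the test gives special attention. The choice $M_0=1$ expresses no preference. The bound in (4) does not depend on the cell length, although all dyadic lengths are searched.

## 4. DETECTION RATES

The constants in this section depend only on $m$ and $\alpha$.

*Theorem 1.* There are constants $b_1,b_2,C$ such that the following holds for all $n$ and $M_0$.

(i) The replication test has level $\alpha$.

(ii) It rejects with probability at least $1-\alpha$ under every density for which
$$
d_k(\lambda)\ge C\,\gamma(k)^{1/4}\,k^{-3/4}\,n^{-1/2}\quad\text{for some }k>m\text{ and some }\lambda>0. \tag{5}
$$

Thus the $k$th increment can be detected well below the order $n^{-1/2}$. Summing (5) over $k$ gives the rate for $\Delta_M$. Let $\epsilon^*(n,M)$ be the infimum of those $\epsilon\in(0,1]$ for which some test of level $\alpha$ has power at least $1-\alpha$ under every density with $\Delta_M\ge\epsilon$. The value $\epsilon=1$ qualifies trivially, because $\Delta_M\le1-m/M$.

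*Theorem 2.* There are constants $c,C>0$ such that, for all $n$ and all $M>m$,
$$
c\min\bigl(1,M^{1/4}/\sqrt n\bigr)\le\epsilon^*(n,M)\le C\min\bigl(1,M^{1/4}/\sqrt n\bigr).
$$
The replication test with $M_0=M$ attains the upper bound.

For unknown $M$, write $\ell(M)=\log(e+\log M)$.

*Theorem 3.* There are constants $c,C>0$ with the following properties.

(i) For any $M_0$, the replication test has power at least $1-\alpha$ under every density for which $\Delta_M\ge C(M\ell(M))^{1/4}/\sqrt n$ for some $M>m$.

(ii) Let $M^*\ge100m^2$ and $M^*\ell(M^*)\le n^2$. For every test of level $\alpha$ there are an $M\in[\sqrt{M^*},M^*]$ and a density with $\Delta_M\ge c(M\ell(M))^{1/4}/\sqrt n$ under which the power is at most $2\alpha$.

The lower bounds use the classical constructions of Ingster (1987) and Paninski (2008), and the mixing over scales of Spokoiny (1996). They involve only the uniform distribution on the side of the hypothesis. What is new is that the whole class $\mathcal U_m$ can be tested at the same rate. The constants obtained from our proof are conservative, and we make no claim about power at moderate sample sizes.

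## 5. THE EXCESS DIFFERENCE TEST AND TOTAL VARIATION

In this section $m=1$. Let $\mathbf E_{n,M}$ and $\Delta_{n,M}$ be defined with $F_n$ in place of $F$. The excess difference test rejects when $\Delta_{n,M}$ exceeds a critical value. Write $\|\cdot\|_M$ for the largest absolute value of a signed measure on unions of $M$ intervals. The Vapnik–Chervonenkis inequality (Devroye and Lugosi 2001) gives, with an absolute constant,
$$
\mathbb E\|F_n-F\|_M\le C\sqrt{M/n}. \tag{6}
$$
Since $|\Delta_{n,M}-\Delta_M|\le2\|F_n-F\|_M$, the test detects differences of order $\sqrt{M/n}$. It does no better, even if it is run with another number of intervals.

*Proposition 1.* There is a constant $c=c(\alpha)>0$ such that, for all $n$ and $M\ge2$, some density with $\Delta_M\ge c\min(1,\sqrt{M/n})$ has the following property. If $2\le R\le cn$ and the number $\kappa$ satisfies $\Pr[\Delta_{n,R}>\kappa]\le\alpha$ under the uniform distribution, then $\Pr[\Delta_{n,R}>\kappa]\le\alpha$ under this density too.

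The proposition concerns fixed critical values. It does not cover bootstrap calibration.

For a bimodal distribution, Müller and Sawitzki interpret $\Delta_2$ as the mass that must be moved to reach unimodality. With many modes, the two measures lead to different testing problems.

*Proposition 2.* There are constants $c>0$ and $M_1$, depending only on $\alpha$, with the following property. For all $n$, all $M\ge M_1$, and every test of unimodality of level $\alpha$, some density $f$ with at most $M$ modes satisfies
$$
\inf_{g\text{ unimodal}}\int|f-g|\ \ge\ \frac{c}{\log^2M}\min\bigl(1,\sqrt{M/n}\bigr)
$$
and is rejected with probability at most $2\alpha$.

In the proof the modes occur at different heights, where a steeply falling density can hide them. The functional $\Delta_M$ adds up only modes that cross a common level, and this is what permits the exponent $1/4$.

## APPENDIX: PROOFS

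The letters $c,C$ denote positive constants that depend at most on $m$ and $\alpha$ and may change from line to line.

Extend the sample to an infinite sequence, so that both subsamples are always defined. They are then independent Poisson processes with intensity $\nu=sF$, whose density we denote by $\phi$. This can only enlarge the rejection event, and by Chebyshev's inequality it adds probability at most $2/n$.

The scores within a partition are independent, and $|Y|\le1$. Put $\pi_t(\mu)=\Pr[\mathrm{Poisson}(\mu)\ge t]$. A crossing score with cell masses $\mu_1,\mu_2$ under $\nu$ satisfies
$$
\mathbb EY=(\pi_t(\mu_1)-\pi_t(\mu_2))^2,\qquad \mathbb EY^2=\Pr[\xi_1\ne\xi_2]^2\le(\mu_1+\mu_2)/t. \tag{A.1}
$$
For a collision score, let the block have mass $\mu>0$, divided among its cells in proportions $p_1,\dots,p_K$. With $w=1-e^{-\mu}\le\min(1,\mu)$,
$$
\mathbb EY=w^2\sum_i(p_i-1/K)^2,\qquad \mathbb EY^2\le w^2\sum_ip_i^2=\mathbb EY+w^2/K. \tag{A.2}
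$$
Hence every score has nonnegative mean, and under any $F$ every sum satisfies
$$
\operatorname{var}S\le v+\mathbb ES. \tag{A.3}
$$
We also use that $\gamma\ge1$ and that $\gamma$ is 1-Lipschitz as a function of $\log x$.

*Lemma 1.* If $b_1=b_1(\alpha)$ is large enough, the true distribution fits with probability at least $1-\alpha/2$.

*Proof.* The oscillation inequality for the empirical process (Shorack and Wellner 1986, Sec. 14.2) gives absolute constants such that, for $0<p\le1$ and $x>0$,
$$
\Pr\Bigl[\sup_{F(I)\le p}|F_n(I)-F(I)|\ge x\sqrt{p/n}\Bigr]\le\frac Cp\exp\Bigl(-\frac{cx^2}{1+x/\sqrt{np}}\Bigr).
$$
For admissible $p$ and $x=b\sqrt{\log(e/p)}$, the bound is at most $(C/p)(p/e)^{cb^2/(1+b)}$. Its sum over $p=1,\frac12,\frac14,\dots$ tends to $0$ as $b\to\infty$. Rounding $p$ up to a power of 2 gives (3) for all intervals with $F(I)\le p$. If $F(I)>p$, apply this to a subinterval of mass $p$. ∎

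*Lemma 2.* Let each of countably many variables $Z_\theta$ be a sum of independent centered variables bounded by 2 in absolute value. If $\sum_\theta\operatorname{var}Z_\theta\le V$ and $x\ge1$, then
$$
\sum_\theta\Pr[Z_\theta>3\sqrt{Vx}+6x]\le e^{-x}.
$$

*Proof.* Let $r=\sqrt{x/(V+4x)}\le1/2$ and $\chi(y)=e^y-1-y\ge0$. Since $\chi(y)\le y^2$ for $|y|\le1$, we have $\mathbb Ee^{rZ_\theta}\le\exp(r^2\operatorname{var}Z_\theta)$. Therefore
$$
\sum_\theta\mathbb E\chi(rZ_\theta)\le\sum_\theta\bigl(e^{r^2\operatorname{var}Z_\theta}-1\bigr)\le e^{r^2V}-1\le e^x.
$$
Apply Markov's inequality, using $3x/r\le3\sqrt{Vx}+6x$ and $\chi(3x)\ge e^{2x}$. ∎

The next lemma allows us to search all lengths at no cost. For $F\in\mathcal U_m$, call an interval *regular* if its distance from every turning point is at least its length.

*Lemma 3.* Let $F\in\mathcal U_m$. For each $L=2^r$, $r\in\mathbb Z$, take a partition of the line into intervals of length $L$. Each partition has at most $6m$ irregular members. Summing over the regular members of all the partitions, we have for every $T>0$
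$$
\sum_I\min(1,\nu(I)/T)^2\le4s/T,\qquad \sum_I\mathrm{Leb}(I)\,\bigl(\sup_I\phi-\inf_I\phi\bigr)\le2s.
$$

*Proof.* Each turning point makes at most three members of a partition irregular.

A regular interval $I$ of length $L$ lies in a monotone piece of $\phi$, together with its neighbor $I^*$ on the higher side. Thus $\nu(I)\le L\phi(x)$ for $x\in I^*$. Within a partition the map $I\mapsto I^*$ is injective. The first sum is therefore at most
$$
\int\sum_LL^{-1}\min(1,L\phi(x)/T)^2\,dx\le\int4\phi(x)/T\,dx=4s/T.
$$

For the second sum, consider a nonincreasing piece that starts at $z$ and contains a regular interval of length $L$. Its terms of length $L$ telescope to at most $L\phi(z+L)\le2\nu([z+L/2,z+L])$. Summing over $L$ gives at most twice the mass of the piece. Nondecreasing pieces are symmetric. ∎

### Proof of Theorem 1(i)

Let $F\in\mathcal U_m$. By Lemma 1, the band rejects with probability at most $\alpha/2$. We treat the sums in groups, first removing at most $8m$ blocks from each sum.

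*Crossing sums.* For $T\in\{1,4,16,\dots\}$, group together the sums with $T\le t<4T$, over all cell lengths and both translates. Remove the irregular blocks. Remove also the regular blocks in which one cell has mass below $t$ and the other has mass at least $t$. There is at most one of these in each of the $2m$ monotone pieces. By (A.1) and monotonicity, the remaining sum has mean at most $2m$.

Let $q_t(\mu)$ equal $\pi_t(\mu)$ for $\mu<t$ and $1-\pi_t(\mu)$ for $\mu\ge t$. A remaining block has
$$
\mathbb EY^2\le2q_t(\mu_1)^2+2q_t(\mu_2)^2.
$$
Chernoff's bound gives $q_t(\mu)\le\exp\{-(\sqrt t-\sqrt\mu)^2\}$. For $\mu<T/4$ it also gives $q_t(\mu)\le(e\mu/t)^t\le(e\mu/T)(e/4)^{t-1}$. Since $\sqrt t$ runs through integers,
$$
\sum_{T\le t<4T}q_t(\mu)^2\le C\min(1,\mu/T)^2.
$$
The cells of a regular block are regular. By Lemma 3, the variances of all remaining sums in the group total at most $Cs/T$.

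*Collision sums.* Group together the sums with a given $K$, and remove the irregular blocks. For a regular block of length $L$ and mass $\mu$, let $\bar y$ and $y$ be the supremum and infimum of $L\phi$ on it. Then $y\le\mu\le\bar y\le s$. Since $\sum p_i^2\le\max p_i\le\bar y/(K\mu)$, formula (A.2) gives
$$
\mathbb EY\le\min\Bigl(1,\frac{\bar y-y}{K\max(1,y)}\Bigr)\le\min\Bigl(1,\frac{2(\bar y-y)}{K+y}\Bigr)\le3\log\frac{K+\bar y}{K+y}.
$$
The last bound telescopes on each monotone piece. Each remaining sum thus has mean at most $6m\log(1+s/K)\le6m\sqrt{s/K}$. The first bound and (A.2) give
$$
\mathbb EY^2\le\{\bar y-y+\min(1,\mu)^2\}/K.
$$
By Lemma 3, the variances in the group total at most $12s/K$.

*Combining the groups.* Within a group, $v$ and $N$ vary by at most a factor 4, so we may use those of any one member. Apply Lemma 2 to the centered remaining sums, with $V=Cv$ and $x=2\gamma(N)+x_0$. Outside an event of probability $e^{-x}$, every sum in the group satisfies
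$$
S\le10m+6m\sqrt v+C\sqrt{vx}+6x.
$$
For each type of sum, the groups have values of $N$ in geometric progression. Since
$$
e^{-2\gamma(N)}\le(e+|\log N|)^{-2}+(e+|\log(N/M_0)|)^{-2},
$$
the exceptional probabilities total at most $Ce^{-x_0}$. Choose $x_0$ to make this at most $\alpha/2$. Then choose $b_2$ so that the right side of (4) exceeds the displayed bound for $S$. ∎

### Proof of Theorem 1(ii)

Call $2m+1$ disjoint intervals, listed from left to right, a *zigzag* for $G$ if the average density of $G$ on them strictly falls, rises, falls, and so on. A distribution with a zigzag is not in $\mathcal U_m$. Indeed, one can pick a point in each interval so that the density itself makes these $2m$ moves. But a density in $\mathcal U_m$ has only $2m-1$ monotone pieces from its first nonincreasing piece onward.

We will choose a large constant $k_0$ and then a large constant $A$. The constants $c,C$ below depend on neither. Suppose that $d_k(\lambda)>a/s$, where
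$$
a=A\,\gamma(k)^{1/4}k^{-3/4}s^{1/2}.
$$
This follows from (5) with the constant $3A$. Define the *size* of an interval as $|I|=s\lambda\,\mathrm{Leb}(I)$, and its *excess* as $D(I)=\nu(I)-|I|$.

*Step 1: Alternating intervals.* Choose $k$ disjoint half-open intervals whose total excess is greater than $s\mathbf E_{k-1}(\lambda)+a$. Dropping one of them, or filling a gap between neighbors, leaves $k-1$ intervals. Hence each of the intervals $P_1<\dots<P_k$ has excess above $a$, and each gap has excess below $-a$. In particular $ka\le s$. It follows that $s\ge A^2$, so $2/n\le\alpha/2$ for large $A$.

Suppose that $k\le k_0$ and that $F$ fits. By (3) with $p=1$, every fitting $G$ satisfies $|sG(I)-\nu(I)|\le b_1\sqrt s$ for all intervals. This is less than $a$ if $A>b_1k_0^{3/4}$. Then $P_1,\dots,P_{m+1}$ and their gaps form a zigzag for $G$, and the band rejects. From now on let $k>k_0$.

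For $i<k$, let $Q_i$ be an initial part of the gap after $P_i$ with $D(Q_i)=-a$. The *windows* $W_i=P_i\cup Q_i$ are disjoint intervals with $|W_i|\le\nu(W_i)$. Their sizes total at most $s$, so at least $k/2$ of them have size at most $4s/k$. We keep only these.

*Step 2: A high and a low cell for each window.* Let $h_0\in[4s/k,8s/k)$ be the size of a dyadic cell. Cells of size $h_j=2^{-j}h_0$ are said to have *depth* $j\ge0$. Let $J$ be the first depth with $h_J\le a/4$, so that $h_J>a/8$. Put $u_j=2^{-j/10}a/60$. Then
$$
2\sum_{j\ge0}u_j<a/2,\qquad u_{j-1}\le\tfrac32u_j,\qquad u_j\le h_j/7\quad(j\le J),
$$
and
$$
u_j^2/h_j\ge cA^2\gamma(k)^{1/2}k^{-1/2}2^{4j/5}. \tag{A.4}
$$
Call a cell of depth $j\le J$ *high* if its excess is at least $u_j$, and *low* if its excess is at most $-u_j$.

Enlarge $P_i$ to the union of the cells of depth $J$ that meet it. Shrink $Q_i$ to the union of the cells of depth $J$ that it contains. Since $D(I)\ge-|I|$ for every interval, the resulting intervals have excess at least $a/2$ and at most $-a/2$, respectively. Both have size at most $|W_i|\le h_0$, because $|Q_i|\ge a$. Each is a disjoint union of at most two cells of every depth $0,\dots,J$.

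The first interval therefore contains a high cell $I_i^+$, and the second contains a low cell $I_i^-$. Both cells meet $W_i$. They are ordered as $I_i^+<I_i^-<I_{i'}^+$ for $i<i'$.

*Step 3: Fine cells are detected by the band.* Let $j_*$ be the least integer with $2^{j_*}\ge k^{3/4}$. Call a high or low cell *fine* if its depth is at least $j_*$. Suppose that more than $m$ of the $I_i^+$ are fine, or that more than $m$ of the $I_i^-$ are fine. We show that the band rejects whenever $F$ fits.

Put $p^{(j)}=2h_j/s$, which is at most 1 for $k\ge16$. For $j_*\le j\le J$ we have $\log(e/p^{(j)})\le\log(k2^j)\le2j$, and (A.4) gives
$$
u_j^2/h_j\ge cA^22^{2j/15}\ge cA^2\log(e/p^{(j)}). \tag{A.5}
$$
Also $np^{(j)}=8h_j\ge u_j^2/h_j$. For large $A$, therefore, $p^{(J)}$ is admissible, and so is every $p^{(j)}$ with $j\le J$. If $F$ and $G$ both fit, a cell $I$ of depth $j\le J$ satisfies
$$
|\nu(I)\wedge2h_j-sG(I)\wedge2h_j|\le\sigma_j:=b_1\sqrt{2h_j\log(e/p^{(j)})}.
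$$
By (A.5), $\sigma_j\le u_j/3$ for $j_*\le j\le J$ when $A$ is large. Both $u_j/h_j$ and $\sigma_j/h_j$ increase with $j$. With $\rho=u_{j_*}/h_{j_*}\le1/7$, the ratio $sG(I)/|I|$ is consequently

- at least $1+2\rho/3$ on fine high cells, and at least $1-\rho/3$ on all high cells;
- at most $1-2\rho/3$ on fine low cells, and at most $1+\rho/3$ on all low cells.

So the average density of $G$ is strictly larger on a high cell than on a low cell whenever one of the two is fine. Take $i_0<\dots<i_m$ for which all the high cells, or all the low cells, are fine. Then $I_{i_0}^+,I_{i_0}^-,\dots,I_{i_{m-1}}^-,I_{i_m}^+$ is a zigzag for every fitting $G$, and the band rejects.

By Lemma 1 this case is finished. We may now assume that at least $k/2-2m\ge k/4$ windows have neither cell fine.

*Step 4: Many adjacent cells straddle one level.* Take such a window, and let $j_i$ be the largest depth with $h_{j_i}\ge|W_i|$. The window meets at most two cells of that depth. Follow the dyadic ancestors of $I_i^+$ and $I_i^-$ up to depth $j_i$. At least one of three things happens.

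- A high cell of depth $j>j_i$ has a parent that is not high. Its sibling then has excess less than $u_{j-1}-u_j\le u_j/2$.
- A low cell of depth $j>j_i$ has a parent that is not low. Its sibling then has excess greater than $-u_j/2$.
- The two ancestors at depth $j=j_i$ are high and low, respectively. They are then distinct and adjacent.

In each case we obtain two adjacent cells of a depth $j<j_*$, $j\le J$, whose masses are respectively
$$
\text{at most }y\quad\text{and at least }y+u_j/2,\qquad\text{where }y\in\{h_j+u_j/2,\ h_j-u_j\}. \tag{A.6}
$$
The pair meets $W_i$, and $|W_i|>h_j/2$. As the windows are disjoint, at most five of them produce the same pair.

Since $\sum(j+1)^{-2}<\infty$, some depth $j$ has at least $ck/(j+1)^2$ distinct pairs. At least a quarter of these share the value of $y$ and the parity of their position, and are thus disjoint. Fix these pairs and write $h=h_j$ and $u=u_j$. Note that $6h/7\le y\le8h/7$ and $2^j<k^{3/4}$.

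*Step 5: One sum has a large mean.* First let $h\ge1$. Take the crossing sum that has our pairs among its blocks, with $t=\lceil\sqrt y\,\rceil^2$. On $[y,y+\sqrt h]$ we have $\mu\ge ct$ and $|\mu-t|\le C\sqrt t$. Stirling's formula therefore gives
$$
\pi_t'(\mu)=e^{-\mu}\mu^{t-1}/(t-1)!\ge c/\sqrt h
$$
on that interval. By (A.1) and (A.6),
$$
\mathbb ES\ge\frac{ck}{(j+1)^2}\min(1,u^2/h),\qquad v=N\asymp s/h. \tag{A.7}
$$

Next let $h<1$. Choose $K$ with $1<Kh\le2$. Take the collision sum, with cells of depth $j$, for which at least half of our pairs lie inside blocks. In a block of mass $\mu\le5$ we have $w\ge c\mu$, so each pair contributes at least $cu^2$ to the mean in (A.2). In a block of mass $\mu>5$, the lighter cell of each pair has proportion at most $8h/35<1/(2K)$. That cell contributes at least $c/K^2\ge cu^2$. Hence
$$
\mathbb ES\ge\frac{cku^2}{(j+1)^2},\qquad v\asymp sh,\qquad N\asymp s/h. \tag{A.8}
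$$

In both cases $N\asymp k2^j$, so $\gamma(N)\le C(j+1)\gamma(k)$. We claim that, for any prescribed $B\ge1$,
$$
\mathbb ES\ge B\bigl(\sqrt{v\gamma(N)}+\gamma(N)\bigr) \tag{A.9}
$$
once $k_0$ and $A$ are large enough.

If $h\ge1$ and $u^2>h$, then $\mathbb ES\ge ck/\log^2k$, while $v\le Ck^{7/4}$ and $\gamma(N)\le C\log k$. So (A.9) holds for large $k_0$.

In the other cases, (A.7) and (A.8) give $\mathbb ES\ge c\Gamma\sqrt v$, where by (A.4)
$$
\Gamma:=\frac{ku^2}{(j+1)^2\sqrt{sh}}\ge cA^2\gamma(k)^{1/2}\frac{2^{3j/10}}{(j+1)^2}\ge cA^2\gamma(N)^{1/2}.
$$
It remains to check that $v\ge\gamma(N)$. For $h\ge1$ this holds because $v=N\ge ck\ge1$. For $h<1$ we have $ku^2\le ka\cdot h\le sh$, so $v\ge csh\ge c\Gamma^2\ge\gamma(N)$ for large $A$. This proves (A.9).

By (A.3), (A.9), and Chebyshev's inequality,
$$
\Pr[S\le\mathbb ES/2]\le4(v+\mathbb ES)/(\mathbb ES)^2\le8/B.
$$
With $B=\max(2b_2,16/\alpha)$, inequality (4) holds with probability at least $1-\alpha/2$. Returning to the original sample costs at most $2/n\le\alpha/2$. ∎

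### Proof of Theorems 2 and 3

*Upper bounds.* If (5) fails for all $k>m$ and all $\lambda$, then by (1)
$$
\Delta_M\le Cn^{-1/2}\sum_{k\le M}\gamma(k)^{1/4}k^{-3/4}.
$$
For any $M_0$ and $k\le M$ we have $\gamma(k)\le\ell(M)$, so the sum is at most $4(M\ell(M))^{1/4}$. For $M_0=M$ we have $\gamma(k)\le C(M/k)^{1/2}$, so the sum is at most $CM^{1/4}$. Theorem 1 now gives both upper bounds.

*Lower bounds.* Let $L_R$ be the likelihood ratio of a sample from (2) against a uniform sample, averaged over independent fair signs. Under the uniform distribution,
$$
\mathbb EL_R^2=\mathbb E_{\varepsilon,\varepsilon'}\Bigl(1+\frac{\tau^2}R\sum_i\varepsilon_i\varepsilon_i'\Bigr)^n\le\cosh(n\tau^2/R)^R\le\exp\Bigl(\frac{n^2\tau^4}{2R}\Bigr).
$$
If the likelihood ratio of a mixture has variance at most $\alpha^2$, a test of level $\alpha$ has average power at most $2\alpha$ under that mixture. Its power is then at most $2\alpha<1-\alpha$ under some component.

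For Theorem 2 take $R=M$ and $\tau=\eta\min(1,M^{1/4}/\sqrt n)$, with $\eta$ small. If $M\ge4m$, the variance is at most $e^{\eta^4/2}-1$, and $\Delta_M\ge\tau/4$. If $M<4m$, use positive signs only. The variance is then $(1+\tau^2)^n-1\le e^{2\eta^2\sqrt m}-1$, and $\Delta_M\ge\tau/(2m+2)$.

For Theorem 3(ii), average $L_R$ over the powers of two $R\in[\sqrt{M^*},M^*]$, using $\tau_R=\eta(R\ell(M^*))^{1/4}/\sqrt n\le\eta$. There are at least $\frac12\log M^*$ such $R$, and all exceed $4m$. The functions $\psi_{R,i}$ belonging to different $R$ are orthogonal, so $\mathbb EL_RL_{R'}=1$ for $R\ne R'$. The average therefore has variance at most
$$
\frac{(e+\log M^*)^{\eta^4/2}-1}{\frac12\log M^*}\le2\eta^4.
$$
Each component has $\Delta_R\ge\tau_R/4$. Choose $\eta$ small. ∎

### Proof of Proposition 1

We first bound $\kappa$ from below. Let $U$ be the uniform distribution on $[0,1]$, and split $[0,1]$ into $R\le n$ equal intervals $I_i$. Then
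$$
\mathbf E_{n,R}(1)\ge\sum_i(F_n(I_i)-1/R)^+.
$$
Under $U$, the right side has mean at least $c\sqrt{R/n}$, by the second and fourth binomial moments. Its variance is at most $1/n$, by the Efron–Stein inequality. By (6), $\mathbf E_{n,1}(1)$ has mean at most $C/\sqrt n$. Hence $\Delta_{n,R}>c\sqrt{R/n}$ with probability at least $1/2$, provided that $R$ is at least an absolute constant $R_1$.

For $2\le R<R_1\le n$, use $\Delta_{n,R}\ge\Delta_{n,2}\ge\Delta_{n,R_1}/(R_1-1)$ (Müller and Sawitzki 1991, App. A). Thus $\kappa\ge c_1\sqrt{R/n}$ throughout the stated range, with an absolute $c_1>0$.

Now let $p=\eta\min(1,\sqrt{M/n})$ and $F=pF^{(1)}+(1-p)F^{(0)}$. Here $F^{(1)}$ is given by (2) with $M$ terms, $\tau=1$, and positive signs. The distribution $F^{(0)}$ has density $1/(x\log Z)$ on $[1,Z]$. If $\log Z\ge1/p$, the level $\lambda=p$ shows that $\Delta_M\ge p/4$.

Take $Z$ so large that, with probability at least $1-\alpha/2$, all observations from $F^{(0)}$ exceed 3 and their successive ratios exceed 3. On this event the spacings that end at these observations are increasing and greater than 1.

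A closed interval with observations as endpoints has empirical excess mass
$$
1/n+\sum_i(1/n-\lambda\delta_i),
$$
where the $\delta_i$ are the spacings it contains. If $\lambda\le1/n$, the spacings with positive terms form a single run. Then $\mathbf E_{n,R}(\lambda)-\mathbf E_{n,1}(\lambda)\le R/n$.

If $\lambda>1/n$, all spacings that end beyond 1 have negative terms. Replacing $F_n$ by its restriction $\mu_n$ to $[0,1]$ then lowers $\mathbf E_{n,R}(\lambda)$ by at most $R/n$, and does not raise $\mathbf E_{n,1}(\lambda)$. The measure $pU$ has the same excess mass with $R$ intervals as with one. Consequently
$$
\Delta_{n,R}\le R/n+2\|\mu_n-pU\|_R.
$$

We have $p\|F^{(1)}-U\|_R\le p\min(1,R/M)\le\eta\sqrt{R/n}$. Applying (6) conditionally on the number of observations in $[0,1]$ gives $\mathbb E\|\mu_n-pF^{(1)}\|_R\le C\sqrt{pR/n}$. By Markov's inequality,
$$
\Pr[\Delta_{n,R}>\kappa]\le\alpha/2+C\bigl(\sqrt{R/n}+\sqrt\eta\bigr).
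$$
This is at most $\alpha$ when $\eta$ and $R/n$ are small enough. ∎

### Proof of Proposition 2

We match moments, as Juditsky and Nemirovski (2002) do in the white noise model. Take consecutive intervals $I_1,\dots,I_M$ of lengths $4,4^2,\dots,4^M$. Spread mass $(1+\tau\theta_i)/(2M)$ uniformly over the left half of $I_i$, and mass $(1-\tau\theta_i)/(2M)$ over its right half. Here $|\theta_i|\le1$ and $\tau=\frac12\min(1,\sqrt{M/n})$. The density has at most $M$ modes, and it is unimodal if all $\theta_i\ge0$.

Let $q=\lceil2\log_2M\rceil$ and $\delta=q^{-2}$. Let $x_0,\dots,x_q$ be the extremal points in $[0,1]$ of the Chebyshev polynomial $T_q(1-2x)$. Lagrange interpolation gives $P(-\delta)=\sum_lc_lP(x_l)$ for all polynomials $P$ of degree at most $q$. The $c_l$ alternate in sign, so
$$
\sum_l|c_l|=T_q(1+2\delta)\le\cosh2<4.
$$
Let $\Pi_0$ put weights $c_l^+$ on the $x_l$. Let $\Pi_1$ put weights $c_l^-$ on the $x_l$ and weight 1 on $-\delta$. After normalization these two distributions have the same first $q$ moments, and $\Pi_1\{-\delta\}\ge1/4$.

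Draw the $\theta_i$ independently from $\Pi_0$ or from $\Pi_1$. The allocation of the observations to the intervals has the same law in both cases. Given the allocation, only the left–right signs are informative, and they are independent across intervals.

In an interval with $r$ observations, the signs have density $\mathbb E\prod_{l\le r}(1+\tau\theta\varepsilon_l)$ relative to fair signs. Expand this in the orthonormal products of the $\varepsilon_l$. The terms of degree at most $q$ agree under the two priors, so the two laws have total variation distance at most $(\sum_{l>q}\binom rl\tau^{2l})^{1/2}$. Since $\mathbb E\binom rl\le(n/M)^l$, the two mixtures have distance at most
$$
M\Bigl(\sum_{l>q}4^{-l}\Bigr)^{1/2}\le M2^{-q}\le1/M.
$$
The average power under $\Pi_1$ is therefore at most $\alpha+1/M$.

Under $\Pi_1$, with probability at least $1-C/M$, at least $M/8$ indices have $\theta_i=-\delta$. Consider such an index and a unimodal density $g$. If $I_i$ lies to the right of the mode of $g$, comparing its two halves gives $\int_{I_i}|f-g|\ge\tau\delta/M$. If $I_i$ lies to the left and $i>1$, then $g$ gives $I_i$ at least four times the mass of $I_{i-1}$. In that case $\int_{I_{i-1}\cup I_i}|f-g|\ge3/(4M)$.

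At most two indices fall under neither case, and no interval is counted more than twice. Hence $\int|f-g|\ge c\tau\delta$ for every unimodal $g$, once $M$ is large. One of these densities $f$ is rejected with probability at most $(\alpha+1/M)/(1-C/M)$, which is at most $2\alpha$ for $M\ge M_1$. ∎
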